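\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,dsfont,braket,fullpage}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\one}{\mathds{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ketbra}[2]{\ket{#1}\!\bra{#2}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\brho}{\bm{\rho}}
\newcommand{\bom}{\bm{\omega}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bpsi}{\bm{\psi}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}
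\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Exact conversion between nearby noisy quantum states\\ and uniform continuity of subadditive divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Call a family of $k$ quantum states $\eta$-noisy if each of them dominates $\eta$ times their average. Suppose that a channel produces such a family from $k$ given states, up to a small trace distance $\eps$. We prove that another channel produces it exactly, once the inputs are supplemented by $k$ fixed pure states at mutual distance $\exp(-c\sqrt{\ln(1/\eps)})$. The constant $c$ depends on $k$ and $\eta$ but not on the dimension. The bound is optimal up to the value of $c$, so no power of $\eps$ suffices.

It follows that a subadditive divergence which is uniformly continuous on $\eta$-noisy families in dimension $k$, for every $\eta$, has this property uniformly over all finite dimensions. For subadditive divergences bounded by the trace distance, the best common modulus of continuity on $\eta$-noisy families is $\exp(-\Theta(\sqrt{\ln(1/\eps)}))$. For bipartite states with a fixed fraction of white noise on the first party, we obtain exact conversion by one-way LOCC using a nearly product pure state. This gives a continuity bound on such states for every subadditive entanglement measure, independent of the dimension of the second party.
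\end{abstract}

\section{Introduction}

A uniform continuity bound limits the change of an information measure when its argument moves by at most $\eps$ in trace distance. The prototype is the inequality of Fannes \cite{Fannes} for the von Neumann entropy, which was made sharp by Audenaert \cite{Audenaert}. Hanson and Datta \cite{HD17b} obtained the sharp bound for a whole family of entropies from one fact about an order: the $\eps$-ball around a state has a minimal and a maximal element under majorization \cite{HD17a,HOS}. Every Schur concave function is extremal at these two states, so the analysis of the ball has to be done only once.

Many quantities of interest depend on several states, or on a bipartite state, and here one wants bounds that do not involve the dimension of the quantum memory. Such bounds are known for the conditional entropy and several entanglement measures \cite{AF,Winter,BCKLZ}, and for R\'enyi conditional entropies \cite{CL}. Their proofs use the formula, or the convexity properties, of the quantity at hand. The order which replaces majorization is convertibility by a channel \cite{AU,CJW}, or by local operations and classical communication (LOCC). For two commuting states, one of which is held fixed, the $\eps$-ball still has a minimal element \cite{MNW,Gour}, although it may have no maximal one \cite{MNW}. The case of states with coherence was raised as an open direction in \cite{MNW}.

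In this paper we compare nearby noncommuting states in these orders. The one assumption is that the target contains a fixed fraction $\eta$ of noise. For a family of states $\omega_1,\dots,\omega_k$, this means that each $\omega_i$ dominates $\eta$ times their average. The assumption bounds the likelihood ratios, but it places no restriction on the dimension or on the smallest eigenvalue. We show that whenever each $\rho_i$ is $\eps$-close to $\omega_i$, a single channel performs
\[
\rho_i\otimes\psi_i\ \longmapsto\ \omega_i\qquad (i=1,\dots,k)
\]
without error. The $\psi_i$ are pure states which depend only on $k$, $\eta$ and $\eps$, and which merge as $\eps\to0$. The mutual distance that is needed is $\exp(-\Theta(\sqrt{\ln(1/\eps)}))$, whereas a power of $\eps$ is enough for commuting states. For any quantity that is monotone under channels and subadditive under tensor products, continuity on noisy families thereby becomes a question about explicit states in dimension $k$.

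Proving continuity by conversion is an established idea. If $(1-t)\rho\le\omega$, then $\omega$ is obtained from $\rho$ by mixing in another state with probability $t$. Arguments of this kind give the continuity of asymptotic entanglement measures in the interior of the state space \cite{Vidal}, and of additive divergences with constants that involve the smallest eigenvalues \cite{GT}. They are not uniform in the dimension, since $t$ can be of order one for arbitrarily small $\eps$. Schmitt and Sutter \cite{SS} proved the continuity of distillable entanglement by a many-copy conversion, with vanishing error, which consumes Bell pairs. Salzmann, Bergh and Datta \cite{SBD} turn approximate fixed point equations into exact ones by moving both the state and the channel. The conversions constructed here act on one copy, have no error, and leave the target where it is.

The proof starts from a variant of the filter of Datta and Renner \cite{DR} and borrows three classical tools. These are the analogy between triangular matrices and analytic functions \cite{Arveson}, the iteration of Rubio de Francia for building weights \cite{RdF}, and the estimation of commutators by conjugating with complex powers of a weight \cite{CT,CRW}.

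Section~\ref{sec:notation} fixes the notation and Section~\ref{sec:main} contains the results. Section~\ref{sec:strategy} derives the upper bounds from one technical statement, Theorem~\ref{thm:filter}. That statement is proved in Section~\ref{sec:filter} using the map studied in Section~\ref{sec:damping}. Section~\ref{sec:lower} gives the lower bounds. The lemmas are proved in Section~\ref{sec:lemmas}, with the help of an elementary estimate from Appendix~\ref{sec:app}.

\section{Notation and definitions}\label{sec:notation}

All Hilbert spaces are finite-dimensional. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert--Schmidt and trace norms, and $T(\rho,\omega)=\frac12\|\rho-\omega\|_1$ for the trace distance. A channel is a completely positive trace-preserving map.

Fix $k\ge2$. A \emph{family} is a tuple $\brho=(\rho_1,\dots,\rho_k)$ of states on a common space, and $\bar\rho=\frac1k\sum_i\rho_i$ is its average. We set
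\[
T(\brho,\bom)=\max_iT(\rho_i,\omega_i),\qquad \diam\brho=\max_{i,j}T(\rho_i,\rho_j),\qquad \brho\otimes\bxi=(\rho_i\otimes\xi_i)_{i=1}^k .
\]
We write $\bom\prec\brho$ if some channel $\Phi$ satisfies $\Phi(\rho_i)=\omega_i$ for all $i$. If $\tau$ denotes the completely mixed state, then $(\omega,\tau)\prec(\rho,\tau)$ is ordinary majorization.

For bipartite systems $A\otimes B$ we put $d=\dim A\ge2$. An operator $F$ on $B$ is identified with $\one_A\otimes F$. Let $\sigma_0=\one,\sigma_1,\dots,\sigma_m$, where $m=d^2-1$, be the Weyl unitaries on $A$. The average of $\sigma_aX\sigma_a^\dagger$ over $a$ equals $\tau_A\otimes\tr_AX$. Hence
\begin{equation}\label{eq:twirl}
X\le d\,\one_A\otimes\tr_AX\qquad\text{for }X\ge0.
\end{equation}

\begin{definition}
Let $\eta\in(0,1)$. A family $\bom$ is \emph{$\eta$-noisy} if $\omega_i\ge\eta\,\bar\omega$ for all $i$. A bipartite state $\omega$ is \emph{$\eta$-noisy} if $\omega\ge\eta\,\tau_A\otimes\omega_B$.
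\end{definition}

A family is $\eta$-noisy exactly when the state $\frac1k\sum_i\ketbra ii\otimes\omega_i$ is. In that case $\omega_i\le k\bar\omega\le(k/\eta)\,\omega_j$ for all $i,j$. Conversely, if $\omega_i\le\omega_j/\eta$ for all $i,j$, then $\bom$ is $\eta$-noisy.

\begin{definition}
A \emph{subadditive divergence} is a function $\DD$ from families of every dimension to $[0,\infty]$ which vanishes on constant families and satisfies
\[
\DD(\bom)\le\DD(\brho)\ \text{ if }\bom\prec\brho,\qquad\qquad \DD(\brho\otimes\bxi)\le\DD(\brho)+\DD(\bxi).
\]
A \emph{subadditive entanglement measure} is a real function $\EE$ on bipartite states of all dimensions which is subadditive under tensor products and does not increase under LOCC channels with one-way communication from $A$ to $B$.
\end{definition}

No convexity or regularity is assumed. For $k=2$, examples of subadditive divergences are the trace distance, the relative entropy, and the additive quantum R\'enyi divergences in their ranges of data processing.

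We use three kinds of auxiliary states. For $p\in(0,1]$ and $s\in(0,1)$ they are:
\begin{itemize}
\item the family $\bpsi^p$ of pure states $\ket{\psi_i^p}=\sqrt{1-p}\ket0+\sqrt p\ket i$, $1\le i\le k$, which span a space of dimension $k$ and satisfy $\diam\bpsi^p\le\sqrt{2p}$;
\item the $s$-noisy family $\bxi^{p,s}$ given by $\xi_i^{p,s}=(1-s)\psi_i^p+s\,\bar\psi^p$;
\item the nearly product bipartite state $\ket{\Psi^p}=\sqrt{1-p}\ket{00}+\sqrt{p/m}\sum_{a=1}^m\ket{aa}$.
\end{itemize}
Constants implied by $O(\cdot)$ depend only on $\eta$ and on $k$ or $d$.

\section{Main results}\label{sec:main}

\begin{theorem}[Exact conversion]\label{thm:conversion}
Let $k\ge2$ and $\eta\in(0,1)$. There are $c_1,c_2,\eps_0>0$, depending only on $k$ and $\eta$, such that the following holds for $0<\eps\le\eps_0$ and
\[
p=\exp\big(-c_1\sqrt{\ln(1/\eps)}\big).
\]
\begin{enumerate}[(a)]
\item If $\bom$ is $\eta$-noisy and $\brho$ is any family with $T(\brho,\bom)\le\eps$, then $\bom\prec\brho\otimes\bpsi^p$.
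\item There are $\eta$-noisy families $\brho,\bom$ in dimension $\lceil\sqrt{\ln(1/\eps)}\,\rceil+1$ with $T(\brho,\bom)\le\eps$, such that every family $\bxi$ with $\bom\prec\brho\otimes\bxi$ satisfies
\[
\diam\bxi\ge\exp\big(-c_2\sqrt{\ln(1/\eps)}\big).
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Uniform continuity of divergences]\label{thm:continuity}
Let $k,\eta,\eps,p$ be as in Theorem~\ref{thm:conversion}, and let $\DD$ be a subadditive divergence which is finite on families whose members have a common support. If $\brho,\bom$ are $\eta$-noisy and $T(\brho,\bom)\le\eps$, then for every $0<s\le\eta^2/(4k)$,
\begin{equation}\label{eq:cont}
|\DD(\brho)-\DD(\bom)|\le\min\Big\{\DD(\bpsi^p),\ \ \DD(\bxi^{p,s})+\DD\big(\bxi^{4ks/\eta^2,\,\eta/2}\big)\Big\}.
\end{equation}
Moreover:
\begin{enumerate}[(a)]
\item The following are equivalent.
\begin{enumerate}[(i)]
\item For every $\eta$, $\DD$ is uniformly continuous on $\eta$-noisy families, with a modulus independent of the dimension.
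\item For every $\eta$, $\DD$ is uniformly continuous on $\eta$-noisy families in dimension $k$.
\item For every $s\in(0,1)$, $\DD(\bxi^{t,s})\to0$ as $t\to0$.
\end{enumerate}
\item If $\DD\le\diam$, the left-hand side of \eqref{eq:cont} is at most $\sqrt2\exp\big(-\frac{c_1}2\sqrt{\ln(1/\eps)}\big)$. Conversely, there are a constant $c_3=c_3(k,\eta)$ and a single subadditive divergence $\DD\le\diam$ with the following property. For every $\eps\le\eps_0$, some $\eta$-noisy families with $T(\brho,\bom)\le\eps$ satisfy
\[
|\DD(\brho)-\DD(\bom)|\ge\exp\big(-c_3\sqrt{\ln(1/\eps)}\big).
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Bipartite states]\label{thm:locc}
Let $d\ge2$ and $\eta\in(0,1)$. There are $c_1,\eps_0>0$, depending only on $d$ and $\eta$, such that the following holds for $0<\eps\le\eps_0$ and $p=\exp(-c_1\sqrt{\ln(1/\eps)})$. Let $\rho,\omega$ be states on $A\otimes B$ with $\dim A=d$ and $T(\rho,\omega)\le\eps$, and let $\omega$ be $\eta$-noisy. Then an LOCC channel with one-way communication from $A$ to $B$ maps $\rho\otimes\Psi^p$ exactly to $\omega$. If $\rho$ is also $\eta$-noisy, then every subadditive entanglement measure satisfies
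\begin{equation}\label{eq:ent}
|\EE(\rho)-\EE(\omega)|\le\EE(\Psi^p).
\end{equation}
\end{theorem}

\begin{remark}
~\begin{itemize}
\item The family $\brho\otimes\bpsi^p$ is within distance $\sqrt p$ of $(\rho_i\otimes\ketbra00)_i$, and it lies above every $\eta$-noisy member of the $\eps$-ball around $\brho$. It thus takes over the role of the maximal state of \cite{HD17a,HOS}. Theorem~\ref{thm:conversion}(b) concerns upper bounds of this product form.

\item The noise assumption cannot be removed. Take the distributions $\omega_1=(1,0)$, $\rho_1=(1-\eps,\eps)$ and $\omega_2=\rho_2=(0,1)$. The fidelity is multiplicative and does not decrease under channels, so $\bom\prec\brho\otimes\bxi$ forces $\diam\bxi=1$. For an arbitrary target $\bom$, Theorem~\ref{thm:conversion}(a) still reaches the family $((1-\eta)\omega_i+\eta\bar\omega)_i$ exactly, because mixing with $\bar\omega$ is a channel.

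\item If all the $\rho_i$ and $\omega_i$ commute, then $p=O(\eps)$ is enough. One keeps the letter $x$ with probability $\min_i\min\{1,\omega_i(x)/\rho_i(x)\}$, which fails with probability $O(\eps)$, and fills in what is missing as in Section~\ref{sec:strategy}. The failure of a power law is therefore due to noncommutativity.

\item For $k=2$, condition (iii) is a test on qubits. It holds for every subadditive divergence bounded by a sandwiched R\'enyi divergence of finite order $\alpha>1$. Indeed, the latter equals $\frac\alpha{\alpha-1}\ln\|x\|_{\alpha,\xi_2}$, where $x=\xi_2^{-1/2}\xi_1\xi_2^{-1/2}$, and interpolation of these weighted norms \cite{Beigi} gives $\|x-\one\|_{\alpha,\xi_2}\le\|\xi_1-\xi_2\|_1^{1/\alpha}\|x-\one\|^{1-1/\alpha}$. The Belavkin--Staszewski relative entropy fails the test, since its value on $\bxi^{t,s}$ does not depend on $t$. A related discontinuity was observed in \cite{BCGP}.

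\item Suppose that $\EE$ is at most $2\ln\sum_j\sqrt{\lambda_j}$ on pure states with Schmidt probabilities $\lambda_j$. Then the right-hand side of \eqref{eq:ent} is at most $2d\sqrt p$. By \cite{VT}, this applies to the distance from the separable states measured by any additive divergence below the max-relative entropy, and to its regularization. We do not claim that the value of $p$ in Theorem~\ref{thm:locc} is optimal.
\end{itemize}
\end{remark}

\section{Proof strategy}\label{sec:strategy}

If $\rho$ is close to $\omega$, there is a contraction $K$ with $K\rho K^\dagger\le\omega$ which loses little probability \cite{DR}. Such a filter is close to the identity on average. However, it can be far from the identity in operator norm, and it acts jointly on $A$ and $B$. For a family, this means that it depends on the unknown index $i$. The core of the paper is that the filter can be made almost local \emph{in operator norm}.

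\begin{theorem}\label{thm:filter}
Let $d\ge2$ and $\eta\in(0,1)$. There are $c,\eps_0>0$, depending only on $d$ and $\eta$, such that the following holds for $0<\eps\le\eps_0$ and $\delta=\exp(-c\sqrt{\ln(1/\eps)})$. Let $\rho,\omega$ be states on $A\otimes B$ with $\dim A=d$ and $T(\rho,\omega)\le\eps$. Assume that $\omega$ is $\eta$-noisy and that $\omega_B$ is invertible. Then there are an operator $K$ on $A\otimes B$ and an operator $0\le F\le\one$ on $B$ such that
\begin{equation}\label{eq:filter}
K\rho K^\dagger\le\omega,\qquad \|K-\one_A\otimes F\|\le\delta,\qquad \tr[(\one-F)\rho_B]\le\delta .
\end{equation}
If $\rho$ and $\omega$ are block diagonal in a basis $\{\ket i\}$ of $A$, then $K$ can be chosen block diagonal as well.
\end{theorem}

The proof is in Section~\ref{sec:filter}. Since $\|K^\dagger K-F^2\|\le3\delta$ and $\one-F^2\le2(\one-F)$, \eqref{eq:filter} implies
\begin{equation}\label{eq:success}
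\tr K\rho K^\dagger\ge1-5\delta .
\end{equation}

We now deduce the upper bounds of Section~\ref{sec:main}, with $p=\sqrt\delta$ and $\eps_0$ decreased if necessary. The auxiliary state has two jobs. With a small probability $t$ it allows any desired output to be prepared. Otherwise it supplies the small nonlocal part of $K$. We take
\[
t=\frac{p-\delta}{1-\delta},\qquad\text{so that}\qquad \frac{\sqrt\delta}2\le t\le p\quad\text{and}\quad\frac{p-t}{1-t}=\delta .
\]
We may assume that $\omega_B$ is invertible. Indeed, let $\Pi$ be its support projection. The channel $X\mapsto\Pi X\Pi+\tr[(\one-\Pi)X]\,\omega_B$ on $B$ maps into this support and fixes $\omega$, so it can be applied first.

\paragraph{Proof of Theorem~\ref{thm:conversion}(a)}
Apply Theorem~\ref{thm:filter}, with $d=k$, to $\frac1k\sum_i\ketbra ii\otimes\rho_i$ and $\frac1k\sum_i\ketbra ii\otimes\omega_i$. The blocks $K_i$ of $K$ satisfy $K_i\rho_iK_i^\dagger\le\omega_i$ and $\|K_i-F\|\le\delta$. Each $\tr K_i\rho_iK_i^\dagger$ is at most $1$, so by \eqref{eq:success} each is at least $1-5k\delta$.

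Measure the auxiliary system with the Kraus operators
\[
\sqrt{t/p}\,\ketbra jj\quad(1\le j\le k),\qquad\qquad \ketbra00+\sqrt{1-t/p}\,\sum_{j=1}^k\ketbra jj .
\]
On $\psi_i^p$ this reveals $i$ with probability $t$, and otherwise leaves the state $\psi_i^\delta$. In the second case, perform a two-outcome measurement whose Kraus operator for success is
\[
N=\lambda\Big(\frac{F\otimes\bra0}{\sqrt{1-\delta}}+\sum_{j=1}^k\frac{(K_j-F)\otimes\bra j}{\sqrt\delta}\Big),\qquad \lambda^{-2}=\frac1{1-\delta}+k\delta .
\]
We have $NN^\dagger\le\one$ and $N(\one\otimes\ket{\psi_i^\delta})=\lambda K_i$. The failure probability is therefore $f_i=O(\delta)$. On failure, output $\bar\omega$. The output in the second case is then the state
\[
\beta_i=\lambda^2K_i\rho_iK_i^\dagger+f_i\,\bar\omega\le(1+f_i/\eta)\,\omega_i .
\]
For small $\eps$ we have $f_i/\eta\le t$. Hence $r_i=(\omega_i-(1-t)\beta_i)/t$ is positive semidefinite, and it has trace one. Prepare $r_i$ whenever $i$ is revealed. The overall output is $(1-t)\beta_i+tr_i=\omega_i$. \qed

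\paragraph{Proof of Theorem~\ref{thm:locc}}
Write $K=\sum_{a=0}^m\sigma_a\otimes K_a$, where $K_a=\frac1d\tr_A[\sigma_a^\dagger K]$. The normalized partial trace contracts the operator norm, so $\|K_0-F\|\le\delta$, and $\|K_a\|\le\delta$ for $a\ge1$.

Let $P=\sum_{a\ge1}\ketbra aa$. Alice measures her half of $\Psi^p$ with the Kraus operators $\sqrt{t/p}\,P$ and $\ketbra00+\sqrt{1-t/p}\,P$, and tells Bob the outcome. With probability $t$ they share a maximally entangled state of Schmidt rank $m\ge d$. From it they can prepare any pure state on $A\otimes B$ by one-way LOCC \cite{Nielsen}, and hence any mixed state.

Otherwise they share $\Psi^\delta$. Alice applies $\sum_a\sigma_a\otimes\ketbra aa$ to $A$ and her half of $\Psi^\delta$. She measures that half in the Fourier basis and sends the result to Bob, who corrects the phases. This implements the isometry
\[
\sqrt{1-\delta}\,\one_A\otimes\ket0+\sqrt{\delta/m}\,\sum_{a\ge1}\sigma_a\otimes\ket a ,
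\]
with the new register held by Bob. He performs a measurement whose Kraus operator for success is
\[
\lambda\Big(\frac{K_0\otimes\bra0}{\sqrt{1-\delta}}+\sqrt{\frac m\delta}\sum_{a\ge1}K_a\otimes\bra a\Big),\qquad\lambda^{-2}=\frac{(1+\delta)^2}{1-\delta}+m^2\delta .
\]
On success the operator $\lambda K$ has been applied. On failure Bob replaces his system by $\omega_B$. The output is $\beta=\lambda^2K\rho K^\dagger+\mu_A\otimes\omega_B$, where $\mu_A\ge0$ has trace $O(\delta)$ by \eqref{eq:success}. As $\omega$ is $\eta$-noisy, $\beta\le(1+O(\delta))\omega$. So $(\omega-(1-t)\beta)/t$ is a state for small $\eps$, and preparing it in the first case gives the overall output $\omega$.

It follows that $\EE(\omega)\le\EE(\rho)+\EE(\Psi^p)$. Exchanging $\rho$ and $\omega$ gives \eqref{eq:ent}. \qed

\paragraph{Proof of Theorem~\ref{thm:continuity}, except for the converse in (b)}
Theorem~\ref{thm:conversion}(a) gives $\DD(\bom)\le\DD(\brho)+\DD(\bpsi^p)$, and the same holds with $\brho$ and $\bom$ exchanged. This is the first bound in \eqref{eq:cont}. It implies the upper bound in (b), since $\diam\bpsi^p\le\sqrt{2p}$.

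For the second bound put $u=4ks/\eta^2\le1$. By symmetry it suffices to show that
\begin{equation}\label{eq:noisyconv}
\bom\prec\brho\otimes\bxi^{p,s}\otimes\bxi^{u,\eta/2}.
\end{equation}
Let $\Phi$ be a channel with $\Phi(\rho_i\otimes\psi_i^p)=\omega_i$ for all $i$. Then
\[
\omega_i':=\Phi(\rho_i\otimes\xi_i^{p,s})=(1-s)\omega_i+s\mu_i,\qquad \mu_i=\frac1k\sum_j\Phi(\rho_i\otimes\psi_j^p)\le\frac k\eta\,\bar\omega ,
\]
where we used $\rho_i\le(k/\eta)\rho_j$. Define operators of trace one by
\[
\chi_i=\frac{\omega_i-(1-u)\omega_i'}u=\omega_i+\zeta(\omega_i-\mu_i),\qquad \zeta=\frac{(1-u)s}u\le\frac{\eta^2}{4k}.
\]
They satisfy $\chi_i\ge\frac34\eta\,\bar\omega$ and $\bar\chi\le\frac32\bar\omega$. Hence $r_i=(\chi_i-\frac\eta2\bar\chi)/(1-\frac\eta2)$ is a state, and $\bar r=\bar\chi$. Now measure $\xi_i^{u,\eta/2}$ in the standard basis. On outcome $0$ keep $\omega_i'$, and on outcome $j\ge1$ prepare $r_j$. The result is
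\[
(1-u)\omega_i'+u\big((1-\tfrac\eta2)r_i+\tfrac\eta2\bar r\big)=(1-u)\omega_i'+u\chi_i=\omega_i ,
\]
which proves \eqref{eq:noisyconv}.

In (a), (i) clearly implies (ii). The family $\bxi^{t,s}$ and the constant family with members $\bar\psi^t$ are $s$-noisy, live on a common $k$-dimensional space, and are at distance at most $\sqrt{2t}$. Since $\DD$ is invariant under isometries, (ii) implies (iii). Finally, assume (iii). In the second bound of \eqref{eq:cont}, first choose $s$ to make $\DD(\bxi^{4ks/\eta^2,\eta/2})$ small, and then choose $\eps$ to make $\DD(\bxi^{p,s})$ small. This gives (i). \qed

\section{The damping map}\label{sec:damping}

Let $\omega$ be as in Theorem~\ref{thm:filter}. Round each eigenvalue of $\omega_B$ down to a power of $\frac14$. This gives an operator
\[
\nu=\sum_{j\ge0}4^{-j}Q_j,\qquad \nu\le\omega_B\le4\nu ,
\]
where the $Q_j$ are mutually orthogonal projections on $B$, possibly zero, which sum to $\one$. Set $Q_j=0$ for $j<0$. For an operator $X$ on $A\otimes B$ and $s\in\mathbb Z$, the \emph{$s$th diagonal} of $X$ is $X_s=\sum_jQ_{j+s}XQ_j$. The \emph{damping map} is
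\[
X\longmapsto\widehat X=\nu^{1/2}X\nu^{-1/2}=\sum_s2^{-s}X_s .
\]
For an integer $n\ge0$, let $\cI_n$ be the set of $X$ with $X_s=0$ for all $s<n$. We call the elements of $\cI_0$ \emph{lower}. They form an algebra in which each $\cI_n$ is a two-sided ideal.

Fix an integer $L\ge2$. We call $y$ \emph{banded} if its nonzero diagonals all lie in the range $0\le s<2L$, or all lie in the range $-2L<s\le0$. We truncate operators by the de la Vall\'ee Poussin means
\[
X^\flat=\sum_s\varphi(s)X_s,\qquad\varphi(s)=2\Big(1-\frac{|s|}{2L}\Big)_+-\Big(1-\frac{|s|}L\Big)_+ .
\]
A \emph{weight} is a positive semidefinite operator on $B$ which commutes with $\nu$. Every $X\ge0$ on $A\otimes B$ gives rise to the weight
\[
\cP(X)=2Ld\,\sum_jQ_j(\tr_AX)Q_j .
\]
Traces involving $\nu$ are taken over $A\otimes B$. Thus $\tr\nu\le d$ and $\tr[\nu\cP(X)]=2Ld^2\tr[\nu X]$.

\begin{proposition}[Properties of damping and truncation]\label{prop:damping}
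~\begin{enumerate}[(a)]
\item If $X\in\cI_n$, then $\|\widehat X\|\le2^{-n}\|X\|$.
\item If $X$ is lower, then $X^\flat$ is lower and banded, and $X-X^\flat\in\cI_L$. Also $\|X^\flat\|\le3\|X\|$ and $\|\nu^{1/2}X^\flat\|_2\le\|\nu^{1/2}X\|_2$.
\item If $y$ is banded and $W$ is a weight, then
\[
yWy^\dagger\le\cP(yWy^\dagger),\qquad\tr[\nu\,yWy^\dagger]\le16^L\|y\|^2\tr[\nu W].
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Put $X(z)=\sum_sz^sX_s$. For $|z|=1$ this is the conjugate of $X$ by the unitary $\sum_jz^jQ_j$. So $\|X(z)\|=\|X\|$ on the unit circle, and $\|X_s\|\le\|X\|$.

For (a), apply the maximum principle to the polynomial $z^{-n}X(z)$ and evaluate at $z=\frac12$.

For (b), note that $0\le\varphi\le1$, that $\varphi(s)=1$ for $|s|\le L$, and that $\varphi(s)=0$ for $|s|\ge2L$. This gives every claim except the operator norm bound. That bound holds because $X^\flat$ is twice one Fej\'er mean minus another, and a Fej\'er mean is an average of $X(z)$ over the circle with respect to a probability measure.

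For (c), $y$ has at most $2L$ nonzero diagonals. The Cauchy--Schwarz inequality and $[W,Q_j]=0$ give
\[
yWy^\dagger\le2L\sum_sy_sWy_s^\dagger=2L\sum_jQ_j\,yWy^\dagger Q_j ,
\]
and \eqref{eq:twirl} bounds this by $\cP(yWy^\dagger)$. Next, $\|\widehat y\|\le\sum_{s=0}^{2L-1}2^s\|y\|\le4^L\|y\|$. The trace bound follows from $\tr[\nu\,yWy^\dagger]=\|\widehat y\,\nu^{1/2}W^{1/2}\|_2^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:filter}}\label{sec:filter}

We begin with a filter that has the required domination property but is not almost local. We then compose it with a second operator, which preserves the domination and suppresses the subspace on which the first filter differs from the identity. The three lemmas of this section are proved in Section~\ref{sec:lemmas}.

\subsection{A triangular filter}

Let $E=(\rho-\omega)_+$, so that $\rho\le\omega+E$ and $\tr E\le\eps$. Take the product of the basis $\{\ket i\}$ of $A$ with an eigenbasis of $\nu$, and order it so that the eigenvalues of $\nu$ do not increase. Lower triangular matrices in this basis belong to $\cI_0$. Consider the Cholesky factorizations
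\begin{equation}\label{eq:cholesky}
\nu^{-1/2}\omega\,\nu^{-1/2}=SS^\dagger,\qquad\nu^{-1/2}(\omega+E)\,\nu^{-1/2}=RR^\dagger ,
\end{equation}
in which $S$ and $R$ are lower triangular with positive diagonal entries. The noise assumption and \eqref{eq:twirl} give $\frac\eta d\one\le SS^\dagger\le4d\,\one$, and clearly $RR^\dagger\ge SS^\dagger$. Therefore
\begin{equation}\label{eq:bounded}
\|S\|,\ \|S^{-1}\|,\ \|R^{-1}\|=O(1).
\end{equation}
Conjugation by the damped version of $SR^{-1}$ takes $\omega+E$ to $\omega$. We write $D=\one-SR^{-1}$, which is lower.

\begin{lemma}\label{lem:small}
We have $\|\nu^{1/2}D\|_2^2=O(\eps)$.
\end{lemma}

\subsection{Making the filter almost local}

Let $\cY$ consist of $S^\flat$, $(S^{-1})^\flat$ and their adjoints. These four operators are banded and have norm $O(1)$. We need a small weight which covers $D^\flat$ and varies in a controlled way under $\cY$.

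\begin{lemma}\label{lem:weight}
If $L$ exceeds a constant depending only on $d$ and $\eta$, there is an invertible weight $W$ such that
\[
D^\flat(D^\flat)^\dagger\le W,\qquad yWy^\dagger\le e^{4L}W\ \ \text{for }y\in\cY,\qquad\tr[\nu W]=O(L\eps).
\]
\end{lemma}

A small power of $W$ varies slowly enough to give the following.

\begin{lemma}\label{lem:accretive}
There is $c_0\in(0,\frac12]$, depending only on $d$ and $\eta$, with the following property. If $W$ is as in Lemma~\ref{lem:weight}, $\gamma=c_0/L$ and $H=W^\gamma$, then
\[
Y=H+(S^{-1})^\flat\,[H,S^\flat]
\]
satisfies $Y+Y^\dagger\ge0$.
\end{lemma}

\paragraph{Proof of Theorem~\ref{thm:filter}}
Take $L=\lfloor\sqrt{c_0\ln(1/\eps)}\rfloor$, which is large enough for Lemma~\ref{lem:weight} when $\eps$ is small. Define
\[
F=e^{-H/\gamma},\qquad Z=S\,e^{-Y/\gamma}R^{-1},\qquad K=\widehat Z .
\]
The operator $F$ acts on $B$, commutes with $\nu$, and satisfies $0\le F\le\one$.

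\begin{enumerate}[{Step }1.]
\item \emph{Domination.} By Lemma~\ref{lem:accretive}, $e^{-Y/\gamma}$ is a contraction. Hence \eqref{eq:cholesky} gives
\[
K\rho K^\dagger\le K(\omega+E)K^\dagger=\nu^{1/2}S\,e^{-Y/\gamma}e^{-Y^\dagger/\gamma}S^\dagger\nu^{1/2}\le\omega .
\]
Also $\|Z\|=O(1)$ by \eqref{eq:bounded}.

\item \emph{Almost locality.} Write $\equiv$ for congruence of lower operators modulo the ideal $\cI_L$. By Proposition~\ref{prop:damping}(b),
\[
Y\equiv H+S^{-1}[H,S]=S^{-1}HS .
\]
So $e^{-Y/\gamma}\equiv S^{-1}FS$, and
\begin{equation}\label{eq:congruence}
Z\equiv FSR^{-1}=F-FD\equiv F-FD^\flat .
\end{equation}
The last term is small. Substituting $h=w^\gamma$ and using $1/\gamma\ge2L$,
\[
\|FD^\flat\|^2\le\|FWF\|\le\sup_{w\ge0}we^{-2w^\gamma/\gamma}=\sup_{h\ge0}\big(he^{-2h}\big)^{1/\gamma}\le e^{-1/\gamma}\le4^{-L}.
\]
By \eqref{eq:congruence}, the operator $Z-F+FD^\flat$ lies in $\cI_L$, and its norm is $O(1)$. Apply Proposition~\ref{prop:damping}(a) to it with $n=L$, and to $FD^\flat$ with $n=0$. Since $\widehat F=F$, we obtain $\|K-F\|=O(2^{-L})$.

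\item \emph{Loss of probability.} We have $\one-F\le W^\gamma/\gamma$. Jensen's inequality, $\omega_B\le4\nu$ and Lemma~\ref{lem:weight} give
\[
\tr[(\one-F)\rho_B]\le\eps+\frac1\gamma\big(\tr[\omega_BW]\big)^\gamma\le\eps+\frac1\gamma\big(O(L\eps)\big)^\gamma .
\]
By the choice of $L$ we have $\gamma\ln(1/\eps)\ge L$, so $\eps\le\eps^\gamma\le e^{-L}$. Moreover $(O(L))^\gamma=O(1)$. The right-hand side is thus $O(Le^{-L})=O(2^{-L})$.
\end{enumerate}

This proves \eqref{eq:filter}, for any $c<\sqrt{c_0}\ln2$ and all small $\eps$.

Suppose finally that $\rho$ and $\omega$ are block diagonal, that is, they commute with all diagonal unitaries on $A$. Then so does $E$. Conjugation by such a unitary preserves triangularity and diagonal entries, so it fixes $S$ and $R$ by uniqueness of the Cholesky factorization. Truncation and damping preserve this invariance, and $H$ acts on $B$ alone. Hence $K$ is block diagonal. \qed

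\section{Proof of the lower bounds}\label{sec:lower}

The two errors $2^{-L}$ and $\eps^{c_0/L}$ above suggest an example: a chain of about $L$ levels, each lighter than the one before by a factor exponential in $L$.

Fix $a\in(0,\frac12]$ with $(1-a)^2\ge\eta(1+a)^2$. Let $n\ge2$ and $q\in(0,\frac12]$. On the space with basis $\ket0,\dots,\ket n$, put
\[
\Gamma=\diag(1,q,\dots,q^n),\qquad S_\pm=\one\pm a\sum_{j=0}^{n-1}\ketbra{j+1}{j} .
\]
Let $R_\pm$ be obtained from $S_\pm$ by replacing the last row by $(0,\dots,0,\sqrt{1+a^2})$. Define the states
\[
\omega_\pm=\frac1w\,\Gamma S_\pm S_\pm^\dagger\Gamma,\qquad\rho_\pm=\frac1w\,\Gamma R_\pm R_\pm^\dagger\Gamma,\qquad w=1+(1+a^2)\sum_{j=1}^nq^{2j}\in[1,2].
\]
The matrices $\omega_\pm$ are tridiagonal. The state $\rho_\pm$ arises from $\omega_\pm$ by deleting the two entries that connect $\ket{n-1}$ and $\ket n$. In other words, it is the image of $\omega_\pm$ under the pinching with projections $\ketbra nn$ and $\one-\ketbra nn$. Reading off the entries in positions $(n,n-1)$ and $(1,0)$, we find
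\begin{equation}\label{eq:distances}
T(\rho_\pm,\omega_\pm)\le q^{2n-1},\qquad T(\omega_+,\omega_-)\ge aq .
\end{equation}
Since $(1-a)^2\one\le S_\pm S_\pm^\dagger\le(1+a)^2\one$, we have $\omega_\pm\ge\eta\,\omega_\mp$, and hence $\rho_\pm\ge\eta\,\rho_\mp$.

\begin{lemma}\label{lem:chain}
There is $M\ge2$, depending only on $a$, with the following property. If $M^{n+1}q<1$, and a channel maps $\rho_\pm\otimes\xi_\pm$ to $\omega_\pm$ for both signs, then $T(\xi_+,\xi_-)>q^4/2$.
\end{lemma}

Set $q=e^{-\kappa n}$, where the constant $\kappa\ge1$ is so large that $M^{n+1}q<1$ and $q^3\le a$ for all $n\ge2$. Put $b_n=q^4/2$ and
\[
\brho^{(n)}=(\rho_+,\rho_-,\dots,\rho_-),\qquad\bom^{(n)}=(\omega_+,\omega_-,\dots,\omega_-).
\]
These families are $\eta$-noisy, and $\brho^{(n)}\prec\bom^{(n)}$. By \eqref{eq:distances}, their distance is at most $e^{-n^2}$.

\paragraph{Proof of Theorem~\ref{thm:conversion}(b)}
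Take $n=\lceil\sqrt{\ln(1/\eps)}\,\rceil$, so that $T(\brho^{(n)},\bom^{(n)})\le\eps$. By Lemma~\ref{lem:chain}, $\bom^{(n)}\prec\brho^{(n)}\otimes\bxi$ implies $\diam\bxi>b_n=\frac12e^{-4\kappa n}$. \qed

\paragraph{Proof of the converse in Theorem~\ref{thm:continuity}(b)}
For $n\ge2$ and any family $\bm\alpha$, define
\[
\DD_n(\bm\alpha)=\inf\big\{\ell\,b_n+\diam\bxi\ :\ \ell\in\{0,1,2,\dots\},\ \ \bm\alpha\prec(\brho^{(n)})^{\otimes\ell}\otimes\bxi\big\}.
\]
This function is monotone by construction, and it is subadditive because $\diam$ is. Taking $\ell=0$ and $\bxi=\bm\alpha$ shows that $\DD_n\le\diam$. Taking $\ell=1$ and a constant $\bxi$ shows that $\DD_n(\brho^{(n)})\le b_n$.

We claim that $\DD_n(\bom^{(n)})\ge2b_n$. Any choice with $\ell\ge2$ costs at least $2b_n$. For $\ell=1$, Lemma~\ref{lem:chain} gives $\diam\bxi>b_n$. For $\ell=0$, \eqref{eq:distances} gives $\diam\bxi\ge aq\ge2b_n$.

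Now $\DD=\sum_{n\ge2}2^{-n}\DD_n$ is a subadditive divergence bounded by $\diam$. Since $\brho^{(n)}\prec\bom^{(n)}$, no term of this sum is larger at $\brho^{(n)}$ than at $\bom^{(n)}$. Hence $\DD(\bom^{(n)})-\DD(\brho^{(n)})\ge2^{-n}b_n$. Choosing $n=\lceil\sqrt{\ln(1/\eps)}\,\rceil$ finishes the proof. \qed

\section{Proof of lemmas}\label{sec:lemmas}

\paragraph{Proof of Lemma~\ref{lem:small}}
The matrix $G=R^{-1}S$ is lower triangular with positive diagonal entries. It is a contraction, because $SS^\dagger\le RR^\dagger$. By \eqref{eq:cholesky},
\[
G^{-1}(G^{-1})^\dagger=\one+N,\qquad N=S^{-1}\nu^{-1/2}E\,\nu^{-1/2}(S^{-1})^\dagger\ge0 .
\]
The diagonal entries of $G^{-1}$ are $1/G_{bb}$. Therefore $G_{bb}^{-2}\le1+N_{bb}$, and so $1-G_{bb}\le N_{bb}/2$. Since $GG^\dagger\le\one$, we have $(\one-G)(\one-G)^\dagger\le2\one-G-G^\dagger$. As $\nu$ is diagonal, it follows that
\[
\|\nu^{1/2}(\one-G)\|_2^2\le\tr[\nu N]\le\big\|\widehat{S^{-1}}\big\|^2\tr E=O(\eps).
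\]
The last step uses Proposition~\ref{prop:damping}(a) with $n=0$ and \eqref{eq:bounded}. Finally, $D=S(\one-G)S^{-1}$, so
\[
\nu^{1/2}D=\widehat S\,\nu^{1/2}(\one-G)\,S^{-1},
\]
and $\|\widehat S\|$ and $\|S^{-1}\|$ are $O(1)$ for the same reason. \qed

\paragraph{Proof of Lemma~\ref{lem:weight}}
For a weight $X$, let $\cL(X)=\sum_{y\in\cY}\cP(yXy^\dagger)$, which is again a weight. Since $16<e^4$, Proposition~\ref{prop:damping}(c) shows that for large $L$,
\[
\tr[\nu\cL(X)]\le O(L\,16^L)\tr[\nu X]\le\tfrac12e^{4L}\tr[\nu X].
\]
Put
\[
W_0=\eps\one+\cP\big(D^\flat(D^\flat)^\dagger\big),\qquad W=\sum_{r\ge0}e^{-4Lr}\cL^r(W_0).
\]
Lemma~\ref{lem:small} and Proposition~\ref{prop:damping}(b) give $\tr[\nu W_0]=O(L\eps)$. As $\nu$ is invertible, the series converges, and $\tr[\nu W]\le2\tr[\nu W_0]$. The weight $W$ is invertible because $W\ge\eps\one$.

Proposition~\ref{prop:damping}(c), applied to the weight $\one$, gives $D^\flat(D^\flat)^\dagger\le W_0\le W$. Applied to the weight $W$, it gives
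\[
yWy^\dagger\le\cL(W)=e^{4L}(W-W_0)\le e^{4L}W
\]
for every $y\in\cY$. \qed

\paragraph{Proof of Lemma~\ref{lem:accretive}}
The set $\cY$ is closed under adjoints. Proposition~\ref{prop:powers} with $z=\pm\gamma/2$ therefore gives
\[
\|H^{\mp1/2}yH^{\pm1/2}-y\|=O(L\gamma)=O(c_0)\qquad\text{for }y\in\cY .
\]
We have
\[
H^{-1/2}YH^{-1/2}=\one+\Big(H^{-1/2}(S^{-1})^\flat H^{1/2}\Big)\Big(H^{1/2}S^\flat H^{-1/2}-H^{-1/2}S^\flat H^{1/2}\Big).
\]
The first bracket has norm $O(1)$ and the second has norm $O(c_0)$, with constants independent of $L$. Choose $c_0$ so that the product has norm at most $1$. Then $H^{-1/2}(Y+Y^\dagger)H^{-1/2}\ge0$. \qed

\paragraph{Proof of Lemma~\ref{lem:chain}}
In this proof, implied constants depend only on $a$. Suppose that $T(\xi_+,\xi_-)\le q^4/2$. By Uhlmann's theorem and the Fuchs--van de Graaf inequality, $\xi_\pm$ have purifications $\phi_\pm$ with $\|\phi_+-\phi_-\|^2\le2T(\xi_+,\xi_-)\le q^4$. Insert these vectors into a Stinespring dilation of the channel, and count the purifying system as part of the environment $\mathcal E$. This gives isometries $V^\pm:\mathbb C^{n+1}\to\mathbb C^{n+1}\otimes\mathcal E$ with
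\[
\|V^+-V^-\|\le q^2,\qquad\tr_{\mathcal E}\big[V^\pm\rho_\pm(V^\pm)^\dagger\big]=\omega_\pm .
\]
Regard $V^\pm$ as an $(n+1)\times(n+1)$ matrix whose entries $V^\pm_{jl}$ are vectors in $\mathcal E$ of norm at most one. Define two more such matrices by
\[
X^\pm=\Gamma^{-1}V^\pm\Gamma,\qquad U^\pm=S_\pm^{-1}X^\pm R_\pm .
\]
The conversion property reads $\tr_{\mathcal E}[U^\pm(U^\pm)^\dagger]=\one$. That is, the rows of $U^\pm$ are orthonormal:
\begin{equation}\label{eq:rows}
\sum_l\langle U^\pm_{jl},U^\pm_{j'l}\rangle=\delta_{jj'} .
\end{equation}
Put $v_j=V^+_{jj}$ for $0\le j<n$ and $v_n=0$, and let $h_j=1-\|v_j\|^2\ge0$. Thus $h_n=1$. We show that $h_0$ is small and that $h_j$ grows at most geometrically.

We have $X^\pm_{jl}=q^{l-j}V^\pm_{jl}$. The matrix $R_\pm$ is lower bidiagonal, and $S_\pm^{-1}$ is lower triangular with entries $(\mp a)^{j-j'}$. Hence for $l\ge j$, the entry $U^\pm_{jl}$ equals $X^\pm_{jl}(R_\pm)_{ll}$ up to a vector of norm $O(q^{l-j+1})$. In particular, for $j<n$,
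\begin{equation}\label{eq:upper}
U^\pm_{jj}=v_j+O(q),\qquad\sum_{l>j}\|U^\pm_{jl}\|^2=O(q^2).
\end{equation}
Together with the normalization in \eqref{eq:rows}, this gives
\begin{equation}\label{eq:prefix}
h_0=O(q),\qquad\sum_{l<j}\|U^\pm_{jl}\|^2\le h_j+O(q)\quad(0\le j\le n).
\end{equation}
For $j=n$ the second bound holds simply because $h_n=1$.

Fix $j<n$. Rows $j$ and $j+1$ of $U^\pm$ are orthogonal. By \eqref{eq:upper}, \eqref{eq:prefix} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:orth}
|\langle v_j,U^\pm_{j+1,j}\rangle|\le\sqrt{(h_j+O(q))(h_{j+1}+O(q))}+O(q)\le\frac{h_j}a+\frac{a\,h_{j+1}}4+O(q).
\end{equation}
Next, compare the $(j+1,j)$ entries in $X^\pm R_\pm=S_\pm U^\pm$. Since $(R_\pm)_{n,n-1}=0$ and $v_n=0$, in every case we obtain
\[
X^\pm_{j+1,j}\pm a\,v_{j+1}=U^\pm_{j+1,j}\pm a\,v_j+O(q).
\]
The vectors $X^\pm_{j+1,j}=q^{-1}V^\pm_{j+1,j}$ differ by at most $q$. Subtracting the two equations therefore gives
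\[
2a(v_{j+1}-v_j)=U^+_{j+1,j}-U^-_{j+1,j}+O(q).
\]
Take the inner product with $v_j$ and use \eqref{eq:orth}:
\[
\frac{h_{j+1}-h_j}2\le\re\langle v_j,v_j-v_{j+1}\rangle\le\frac{h_j}{a^2}+\frac{h_{j+1}}4+O(q).
\]
Hence $h_{j+1}\le(2+4/a^2)h_j+O(q)$. Starting from $h_0=O(q)$, induction gives $h_j\le M^{j+1}q$ for a constant $M=M(a)\ge2$. At $j=n$ this reads $1\le M^{n+1}q$, contrary to the hypothesis. \qed

\appendix

\section{An elementary property of conjugation by powers}\label{sec:app}

The following is a matrix form of the argument in \cite{CT,CRW}.

\begin{proposition}\label{prop:powers}
Let $W$ be positive definite, and let $L\ge2$ and $C\ge1$. Suppose that $\|y\|\le C$, that $yWy^\dagger\le e^{4L}W$, and that $y^\dagger Wy\le e^{4L}W$. Then for complex $z$ with $|z|\le1/L$,
\[
\|W^{-z}yW^z-y\|\le(e^4+1)\,CL|z| .
\]
\end{proposition}

\begin{proof}
The function $f(z)=W^{-z}yW^z$ is entire, and its norm depends only on $\re z$. The hypotheses say that $\|f(0)\|\le C$ and $\|f(\pm\frac12)\|\le e^{2L}$. By the three-lines theorem, $\|f(z)\|\le Ce^{4L|\re z|}$ for $|\re z|\le\frac12$. So $\|f(z)-f(0)\|\le(e^4+1)C$ on the disc $|z|\le1/L$, and the Schwarz lemma gives the claim.
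\end{proof}

\end{document}
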